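\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Approx}{\textnormal{\textsc{Approx}}}
\newcommand{\Exact}{\textnormal{\textsc{Exact}}}

\begin{document}

\title{Nearly tight space bounds for skewed products\\ of misaligned nonnegative matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kutzkov showed that every entry of a product $C=AB$ of nonnegative $n\times n$ matrices can be approximated deterministically within $\|C\|_{E1}/b$, where $\|C\|_{E1}=\sum_{i,j}C_{ij}$, in one pass and space $O(n+b)$. The algorithm needs each column of $A$ to arrive together with the matching row of $B$. We determine, up to logarithmic factors, the cost of relaxing this requirement.

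An input order has width $g$ if at most $g$ column-row pairs are partly read at any time. For integer entries of $O(\log n)$ bits, $2\le b\le n^2$ and the worst order of width $g$, the space needed in one pass is $\tilde\Theta(b+g\min\{b,n\})$. With any constant number $p\ge2$ of forward passes it is
\[
\tilde\Theta\big(b+\min\{gb,\ n^{1/2}\sqrt{gb}\}\big)
\qquad\text{and}\qquad
\tilde\Theta\big(b+g+\min\{(gb)^{2/3},\ n^{1/4}\sqrt{gb}\}\big)
\]
for deterministic and randomized algorithms, respectively. For squaring a matrix stored by rows, with $b=n$, the three bounds are $n^2$, $n^{3/2}$ and $n^{5/4}$.

We also give matching bounds for the class of products whose tails obey a Zipfian upper bound. The advantage of randomization shrinks as the skew grows, and it disappears for the exact computation of sparse products. The lower bounds are unconditional and lose at most a factor $p$ for $p$ forward passes.
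\end{abstract}

\section{Introduction}

In many uses of matrix multiplication only the large entries of the product matter. The time needed to find them, given random access to the input, has been studied in depth. Abboud et al.~\cite{abfk} reduce sparse products to dense rectangular ones, Graia~\cite{graia} attains their exponents deterministically over arbitrary rings, and Bringmann, Fischer and Nakos~\cite{bfn} extend the randomized bounds to products that are sparse up to noise. We study the memory needed when the input can only be scanned.

\medskip\noindent
{\bf Approximate multiplication in a stream.}
Sketching the two factors separately works for any input order, and its space complexity was determined by Clarkson and Woodruff~\cite{cw}. However, its error depends on the norms of the factors, which can be large even when the product is zero. Pagh~\cite{pagh} obtained an error depending only on $C=AB$ by sketching the stream of outer products. For nonnegative matrices Kutzkov~\cite{kutzkov} gave a deterministic counterpart. In one pass and space $O(n+b)$ it approximates all entries within $\|C\|_{E1}/b$, and within $O(\|C\|_{E1}/b^z)$ if they are Zipfian with parameter $z>1$.

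The last two algorithms read the $t$th column of $A$ together with the $t$th row of $B$. This is natural for $AA^T$. It is not natural for Markov clustering~\cite{mcl}, the other application proposed in~\cite{kutzkov}, where a single matrix is squared. One may hope that a few extra passes, or randomization, make the alignment unnecessary. We show that they do not, and we determine how much they help.

\medskip\noindent
{\bf Our contribution.}
We consider nonnegative integer matrices with entries of $O(\log n)$ bits, and input orders of width $g$: at most $g$ column-row pairs are partly read at any time. The order in~\cite{kutzkov} has width $1$, and every order has width $n$. For $2\le b\le n^2$ and fixed $z\ge1$, the task is to approximate all entries within $\|C\|_{E1}/b^z$ whenever $C$ is \emph{$z$-skewed}. This is a tail bound satisfied by Zipfian products with parameter $z$. For $z=1$ it is no restriction.

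\begin{itemize}
\item We give algorithms for every order of width $g$ with the following space usage, up to logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
one pass, deterministic & $b+g\min\{b,n\}$\\
two passes, deterministic & $b+\min\{gb,\ \sqrt{gbn}\}$\\
two passes, randomized & $b+g+\min\big\{(gb)^{2z/(2z+1)},\ \sqrt{gb\,n^{1-1/(2z)}}\big\}$\\
\hline
\end{tabular}
\end{center}

\item We prove that all three bounds are optimal up to logarithmic factors when $g$ columns of $A$ alternate with the matching $g$ rows of $B$. The first is a lower bound for randomized algorithms too. The other two, divided by $p$, are lower bounds for $p$ forward passes.

\item We show that $A$ by columns and $B$ by rows is the only one of the four standard layouts that avoids the bounds for $g=n$. These bounds hold for the other three under every fixed interleaving, and for squaring a matrix stored by rows or by columns.
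\end{itemize}

Thus, ignoring logarithmic factors, the deterministic space bound $O(n+b)$ extends to all orders of width $O(n/b+b/n)$, and no constant number of forward passes extends it to a larger width. Our algorithms run in polynomial time, but we do not optimize the running time. For $z>1$ our hard instances are $z$-skewed but not exactly Zipfian.

\section{Preliminaries}

\subsection{Definitions}

{\bf Linear algebra.}
Throughout, $n\ge2$, $A$ and $B$ are $n\times n$ matrices of nonnegative integers with $O(\log n)$ bits, and $C=AB$. Following~\cite{kutzkov}, the value of an entry $e$ is its \emph{weight} $w(e)$, the total weight of $C$ is $\|C\|_{E1}$, and $\|C\|_{E^k1}$ is the weight left after deleting the $k$ heaviest entries.

The column $A_{*,t}$ and the row $B_{t,*}$ are the two \emph{lines} of the \emph{inner index} $t$. We order each line by weight, breaking ties by position. The \emph{rank} of an entry is its place in this order, with rank $1$ for the largest. The entries $A_{it}$ and $B_{tj}$ are \emph{partners}. They form a \emph{pair} of weight $A_{it}B_{tj}$ at position $(i,j)$. Thus $C_{ij}$ is the total weight of $n$ pairs, one for each inner index.

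\medskip\noindent
{\bf Data streaming.}
A pass presents each of the $2n^2$ entries once, with its position, in an order that does not depend on the weights. All passes use the same order. After the last pass, estimates $\widehat C_{ij}$ are computed from the memory.

Upper bounds count words of $O(\log n)$ bits. Lower bounds count bits, and they allow the algorithm unlimited computation between entries and free access to the pass number, the position in the stream and its random bits. Our randomized algorithm is correct on all entries at once with probability at least $2/3$. The lower bounds assume only that each fixed entry is correct with probability at least $2/3$. Logarithms and entropies are binary, and $\tilde\Theta$ hides powers of $\log n$.

\medskip\noindent
{\bf Skewed distributions.}
Fix $z\ge1$. Constants, including the one in the word length, may depend on $z$. We call $C$ \emph{$z$-skewed} if
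\[
\|C\|_{E^k1}\le k^{1-z}\|C\|_{E1}\qquad\text{for all integers }k\ge1 .
\]
A Zipfian matrix, whose $i$th largest weight is proportional to $i^{-z}$, is $z$-skewed. Indeed, for each $a\ge1$ the terms $i^{-z}$ with $ak<i\le(a+1)k$ sum to at most $k^{1-z}a^{-z}$.

For an integer $2\le b\le n^2$, the problem $\Approx(b,z)$ asks for estimates with $|\widehat C_{ij}-C_{ij}|\le\|C\|_{E1}/b^z$ whenever $C$ is $z$-skewed. The problem $\Exact(b)$ asks for $\widehat C=C$ whenever $C$ has at most $b$ nonzero entries.

\subsection{The column row method and the width of an order}

The column row method writes $C=\sum_tR_t$ with $R_t=A_{*,t}B_{t,*}$ and processes one outer product at a time. In a general order, we call $t$ \emph{open} from the arrival of the first entry of its two lines to the arrival of the last. An order has \emph{width} $g$, where $1\le g\le n$, if at most $g$ indices are open at any time.

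A \emph{$g$-panel order} cuts the inner indices into consecutive groups of $g$, the last possibly smaller. For each group in turn it presents the corresponding columns of $A$ and then the corresponding rows of $B$. The entries within each of these parts may come in any fixed order. Such an order has width $g$. For $g=n$ it presents all of $A$ and then all of $B$.

For $0\le\gamma\le1/2$ we write
\[
\Psi_\gamma=\min\Big\{(gb)^{1/(1+\gamma)},\ \sqrt{gb\,n^{1-\gamma}}\Big\}.
\]
Equivalently, $\Psi_\gamma$ is the positive solution of
\begin{equation}\label{eq:psi}
\Psi^2=gb\cdot\min\{\Psi,n\}^{1-\gamma}.
\end{equation}
The deterministic bounds have $\gamma=0$ and the randomized bounds for $\Approx(b,z)$ have $\gamma=1/(2z)$.

\section{Algorithms for orders of bounded width}

\subsection{Intuition and key lemma.}

As in~\cite{kutzkov}, we send weighted pairs to the {\sc Frequent} summary~\cite{mg}. A summary of size $c$ adds each incoming weight to a counter for its position. Whenever $c+1$ counters are positive, it subtracts the smallest from all of them and discards those that become zero. Positions without a counter are estimated by zero.

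\begin{lemma}[Berinde et al.~\cite{berinde}]\label{lem:frequent}
Let $F$ be the matrix of total weights sent to a summary of size $c$, and let $J$ be a set of at most $c$ positions. No entry of $F$ is overestimated, and none is underestimated by more than $\sum_{(i,j)\notin J}F_{ij}/(c+1-|J|)$.
\end{lemma}
\begin{proof}
A subtraction of $\Delta$ costs any one position at most $\Delta$, and removes weight at least $(c+1-|J|)\Delta$ from the positions outside $J$.
\end{proof}

To form a pair we must hold one member when the other arrives. We can hold the earlier member until the later one comes, which needs memory for only $g$ indices at a time. Or we can carry the later member into the next pass, which needs memory for all $n$ indices at once. The algorithms balance these two costs.

Fix an integer $r\ge1$. Consider a pair with earlier member $e'$ and later member $e$. We say that it \emph{ends} at $e$. It is \emph{near} if $e'$ is among the $r$ largest partners of $e$ that arrive before $e$, and \emph{far} otherwise. Let $\sigma(e)$ be the $r$th largest earlier partner of $e$, and put $\mu(e)=w(e)\,w(\sigma(e))$. If $e$ has fewer than $r$ earlier partners, no far pair ends at $e$ and we put $\mu(e)=0$.

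Let $\lambda_t(d)$ be the $d$th largest weight in $R_t$, or $0$ if $d>n^2$, and let $\Lambda(d)=\sum_t\lambda_t(d)$.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item If $e$ has inner index $t$ and rank $\rho$, then every far pair ending at $e$ has weight at most $\mu(e)$, and $\mu(e)\le\lambda_t(r\rho)$.
\item For every integer $k\ge0$ we have $\sum_{d>k}\Lambda(d)\le\|C\|_{E^k1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim we may assume that $\sigma(e)$ exists. The earlier member of a far pair is smaller than $\sigma(e)$. The $\rho$ largest entries in the line of $e$ and the $r$ largest earlier partners of $e$ form $r\rho$ pairs, each of weight at least $\mu(e)$.

For the second claim we may assume $k\le n^2$. Let $J$ be the positions of the $k$ heaviest entries of $C$. The weight of $R_t$ outside $J$ is at least $\sum_{d>k}\lambda_t(d)$. Now sum over $t$.
\end{proof}

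\subsection{The algorithm.}

In each pass we keep, for both lines of every open index, a \emph{buffer} with the $r$ largest entries seen so far. A counter detects when the index closes, and its buffers are then freed. This takes $O(g\min\{r,n\})$ words. When $e$ arrives, the buffer of the opposite line determines $\sigma(e)$ and $\mu(e)$.

The first pass selects a set of \emph{carried} entries, where $e$ is selected with probability $q_e$. A carried entry is stored with its arrival time and with $\sigma(e)$, if that exists. The second pass is shown in Figure~\ref{fig:alg}. It sends every near pair exactly once. It sends a far pair ending at $e$ once, with its weight divided by $q_e$, if $e$ is carried, and otherwise not at all.

\begin{figure}[t]
{\bf function} {\sc FormPairs}
\begin{algorithmic}[1]
\REQUIRE buffer size $r$, the carried entries, an empty summary $\mathcal S$
\FOR{each entry $f$ of the stream}
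\FOR{each entry $e'$ in the buffer of the line opposite to $f$}
\STATE send the pair $\{e',f\}$ to $\mathcal S$ with weight $w(e')w(f)$
\ENDFOR
\FOR{each carried partner $e$ of $f$ that arrives after $f$}
\IF{$\sigma(e)$ exists and $f$ is smaller than $\sigma(e)$}
\STATE send the pair $\{f,e\}$ to $\mathcal S$ with weight $w(f)w(e)/q_e$
\ENDIF
\ENDFOR
\STATE update the buffer of the line of $f$, and free both buffers if the index closes
\ENDFOR
\end{algorithmic}
\caption{The second pass. Lines 2--3 handle near pairs and lines 4--6 handle far pairs. The estimate $\widehat C_{ij}$ is the final counter of $(i,j)$ in $\mathcal S$.}\label{fig:alg}
\end{figure}

\medskip\noindent
{\bf Deterministic selection.}
For an integer $s\ge0$ we carry the $s$ largest entries of every line, with $q_e=1$. This takes $O(ns)$ words. If $s=0$, the first pass is omitted.

\medskip\noindent
{\bf Randomized selection.}
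We use threshold sampling~\cite{dlt} with a budget $T\ge2\log n$. Let $\bar\mu(e)$ be $\mu(e)$ rounded up to a power of two, with $0$ left unchanged. Let $\theta$ be the least number in $\{1,2,4,\dots\}$ for which the probabilities
\[
q_e=\min\{1,\bar\mu(e)/\theta\}
\]
sum to at most $T$. We carry each $e$ independently with probability $q_e$.

This can be done in one pass. A histogram of the $O(\log n)$ possible values of $\bar\mu$ gives the threshold for the prefix read so far. This threshold is not random and never decreases. When it increases, we retain each carried entry with probability equal to the ratio of its new and old $q_e$.

We abort if $6T$ entries are ever carried. For each prefix their number is a sum of independent indicators with mean at most $T$. By the Chernoff bound the probability of aborting is at most $2n^2\cdot2^{-6T}<0.01$. Each $1/q_e$ that we use is a power of two not exceeding $\theta$, so all weights sent are integers of $O(\log n)$ bits.

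\subsection{Analysis of the approximation guarantee.}

\begin{theorem}\label{thm:det}
For nonnegative matrices in any order of width $g$, a deterministic algorithm computes estimates with
\[
0\le C_{ij}-\widehat C_{ij}\le\|C\|_{E^b1}/b
\]
in one pass and $O(b+g\min\{b,n\})$ words, or in two passes and $O(b+\Psi_0)$ words. In particular it solves $\Exact(b)$, and $\Approx(b,z)$ for every $z\ge1$.
\end{theorem}
\begin{proof}
Use deterministic selection with $r=\lceil3b/(s+1)\rceil$ and a summary of size $3b$. Let $F\le C$ be the matrix of weights sent. A pair that is not sent is far and ends at an entry of rank at least $s+1$. By Lemma~\ref{lem:key},
\[
C_{ij}-F_{ij}\le\Lambda(3b)\le\frac1{2b}\sum_{d=b+1}^{3b}\Lambda(d)\le\frac{\|C\|_{E^b1}}{2b}.
\]
By Lemma~\ref{lem:frequent}, applied to the $b$ heaviest positions of $C$, the summary loses at most another $\|C\|_{E^b1}/(2b)$.

The space is $O(b+g\min\{r,n\}+ns)$. Taking $s=0$ gives the one-pass bound. For two passes take $s=\lfloor\sqrt{gb/n}\rfloor$. Then $gr+ns$ is $O(gb)$ if $gb<n$, and $O(\sqrt{gbn})$ otherwise.
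\end{proof}

In a $g$-panel order, more passes reduce the space further. For an integer $a\le g$, split the inner indices by their residue modulo $a$ and spend two passes on each class, using one summary throughout. A class has $O(n/a)$ indices, of which $O(g/a)$ are open at a time. Hence $2a$ passes and $O(b+\Psi_0/a)$ words suffice.

The deterministic losses of different inner indices add up. With sampling they become independent errors of mean zero, which partly cancel.

\begin{theorem}\label{thm:rand}
Let $\gamma=1/(2z)$. For nonnegative matrices in any order of width $g$, a randomized algorithm solves $\Approx(b,z)$ in two passes and $O(b+g+\Psi_\gamma\log n)$ words.
\end{theorem}
\begin{proof}
Use randomized selection with $T=\lceil K\Psi_\gamma\log n\rceil$ for a sufficiently large constant $K$. Take $r=2\lceil T/g\rceil$ and a summary of size $21b$. The space is $O(b+g+T)$. We analyze the process without the abort rule. Let $F$ be the matrix of weights sent. Then $F\ge0$ and $\E F=C$, since a far pair ending at an entry with $q_e=0$ has weight zero.

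If $\theta=1$, then $F=C$. Suppose that $\theta>1$, and put $\nu=\min\{T,n\}$ and $s=\lfloor T/(4n)\rfloor$. By minimality of $\theta$ we have $\sum_e\min\{1,4\mu(e)/\theta\}>T$. Entries of rank at most $s$ contribute at most $2ns\le T/2$ to this sum. Each inner index has two lines, so Lemma~\ref{lem:key} gives
\[
\theta\le\frac{16}{T}\sum_{\rho>s}\Lambda(r\rho).
\]
Bound $\Lambda(r\rho)$ by the average of $\Lambda(d)$ over $r\rho-r/2<d\le r\rho$. For $\rho>s$ these ranges are disjoint and lie above the positive integer $k=r(s+1)/2$. Also $k\ge rT/(8\nu)$. Lemma~\ref{lem:key} and the skew of $C$ now yield
\begin{equation}\label{eq:theta}
\theta\le\frac{32}{rT}\,\|C\|_{E^k1}\le\frac4\nu\Big(\frac{8\nu}{rT}\Big)^z\|C\|_{E1}.
\end{equation}

Fix $(i,j)$. The difference $F_{ij}-C_{ij}$ is a sum of $n$ independent terms of mean zero, one for each pair at this position. A term vanishes unless its pair is far and ends at an entry $e$ with $0<q_e<1$. The pair then has weight at most $q_e\theta$. So the term has absolute value at most $\theta$ and variance at most $q_e\theta^2$. The total variance is at most $\nu\theta^2$.

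Since $\nu\ge\log n$, Bernstein's inequality and a union bound show that, with probability at least $0.9$, all entries satisfy $|F_{ij}-C_{ij}|=O(\theta\sqrt{\nu\log n})$. By \eqref{eq:theta} and $r\ge T/g$, this is
\[
O\bigg(\sqrt{\log n}\,\Big(\frac{g\,\nu^{1-\gamma}}{T^2}\Big)^z\|C\|_{E1}\bigg).
\]
By \eqref{eq:psi} and $T\ge\Psi_\gamma$,
\[
T^2/\nu^{1-\gamma}=\max\{T^{1+\gamma},\,T^2/n^{1-\gamma}\}\ge gb\,T/\Psi_\gamma\ge Kgb\log n .
\]
For large $K$ the error is therefore at most $\|C\|_{E1}/(2b^z)$.

It remains to account for the summary, for any value of $\theta$. Let $J$ be the $b$ heaviest positions of $C$. By Markov's inequality, with probability at least $0.9$ the weight of $F$ outside $J$ is at most $10\|C\|_{E^b1}$. By Lemma~\ref{lem:frequent} the summary then loses at most $\|C\|_{E^b1}/(2b)\le\|C\|_{E1}/(2b^z)$. Including the abort rule, the total failure probability is less than $1/3$.
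\end{proof}

\subsection{Comparison to previous work.}

The guarantee of Theorem~\ref{thm:det} implies the bounds $\|C\|_{E^k1}/(b-k)$, $k<b$, of~\cite{kutzkov}. The idea of charging the loss in an outer product to its largest entries comes from that paper. For $g=1$ we only remove the additive $n$ from its space bound. Sampling for nonnegative products goes back to Cohen and Lewis~\cite{cl}.

The closest results for unaligned inputs concern two parties holding $A$ and $B$, which corresponds to $g=n$. Van Gucht et al.~\cite{vwwz} show that finding the support of a product of Boolean matrices with at most $b$ nonzero output entries takes $\tilde\Theta(n\sqrt b)$ bits of randomized communication. Woodruff and Zhang~\cite{wz} separate the entries above $\varphi\|C\|_{E1}$ from those below $(\varphi-1/b)\|C\|_{E1}$, for $\varphi\ge1/b$. Their randomized protocols use $\tilde O(nb\sqrt\varphi)$ bits for integer matrices and $\tilde O(n+\varphi b^2)$ bits for binary matrices. Theorem~\ref{thm:rand} with $z=1$ handles all $\varphi$ at once with $\tilde O(n+b+n^{3/4}\sqrt b)$ bits. This improves their first bound for nonnegative matrices and is incomparable with the second.

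\section{A lower bound for any number of passes}

\subsection{Intuition and key lemma.}

We multiply random sign matrices of sizes $r\times m$ and $m\times s$, presented in panels of $h$ inner indices. If the memory is much smaller than $hr$, it says little about a typical row of a left panel. If it is much smaller than $ms$, then while a left panel is being read it says little about a typical column of the next right panel. The reason is that information about all right panels must cross from one pass to the next at the same time. We show that in this situation the inner product of the row and the column remains uncertain.

The \emph{deficiency} of a random vector $x\in\{\pm1\}^h$ is $\delta(x)=1-H(x)/h$. The following lemma concerns only the separate distributions of $x$ and $y$.

\begin{lemma}\label{lem:panel}
Let $x,y$ be random vectors in $\{\pm1\}^h$ and put $\eta=\sqrt{\delta(x)}+\sqrt{\delta(y)}$. Let $U$ be the support of $x$ and $\Sigma$ its covariance matrix. Then
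\[
\E_y\Big[\max_{u,u'\in U}\langle u-u',y\rangle\Big]\ge2h(1-2\eta)
\qquad\text{and}\qquad
\E_y\big[y^T\Sigma y\big]\ge h(1-4\eta).
\]
\end{lemma}
\begin{proof}
Let $a_k=\E[x_k\mid x_1,\dots,x_{k-1}]$, and define $a'_k$ in the same way for $y$. By Pinsker's inequality, a sign with mean $a$ has entropy at most $1-a^2/2$. The chain rule gives
\begin{equation}\label{eq:bias}
\sum_k\E a_k^2\le2h\,\delta(x),\qquad\sum_k\E (a'_k)^2\le2h\,\delta(y).
\end{equation}

For the first inequality we use Marton's coupling~\cite{marton}. Generate $x$ and $y$ together, one coordinate at a time, giving $x_k$ and $y_k$ the conditional means $a_k$ and $a'_k$ and letting them differ with probability $|a_k-a'_k|/2$. By \eqref{eq:bias} and Cauchy--Schwarz,
\[
\E_y\max_{u\in U}\langle u,y\rangle\ge\E\langle x,y\rangle\ge h-\sum_k\E\big(|a_k|+|a'_k|\big)\ge h(1-2\eta).
\]
Adding the same inequality for $-y$ proves the claim.

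For the second inequality, apply Gram--Schmidt to the random variables $x_k-\E x_k$. This gives $\Sigma=GG^T$ with $G$ lower triangular, where $G_{kk}\ge0$ and $G_{kk}^2$ is the mean square error of the best affine predictor of $x_k$ from the earlier coordinates. (A zero residual gives a zero column.) No predictor is better than $a_k$, so
\[
1\ge G_{kk}\ge G_{kk}^2\ge1-\E a_k^2 .
\]
Since $\|G\|_F^2=\tr\Sigma\le h$, it follows from \eqref{eq:bias} that
\[
\|G-I\|_F^2\le2h-2\tr G\le4h\,\delta(x).
\]
Factor the covariance matrix of $y$ as $\Sigma'=QQ^T$ in the same way. By Cauchy--Schwarz,
\[
\tau:=\tr(G^TQ)=h+\tr(G-I)+\tr\big(G^T(Q-I)\big)\ge h(1-2\eta).
\]
Therefore
\[
\E_y[y^T\Sigma y]\ge\tr(\Sigma\Sigma')=\|G^TQ\|_F^2\ge\tau^2/h\ge2\tau-h\ge h(1-4\eta).\qedhere
\]
\end{proof}

\subsection{Sums of panel products.}

Consider a stream of blocks $X_1,Y_1,\dots,X_L,Y_L$ with $X_\ell\in\{\pm1\}^{r\times h}$ and $Y_\ell\in\{\pm1\}^{h\times s}$. Write $m=Lh$ and $D=\sum_\ell X_\ell Y_\ell$.

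\begin{lemma}\label{lem:stream}
Suppose a deterministic algorithm makes $p$ passes over this stream with $S$ bits of memory, where $pS\le\min\{hr,ms\}/512$, and computes $\widehat D$ from its final memory. Then:
\begin{enumerate}
\item for some input and some $(i,j)$ we have $|\widehat D_{ij}-D_{ij}|\ge m/2$;
\item for a uniformly random input and position we have $\E(\widehat D_{ij}-D_{ij})^2\ge m/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the input be uniform and put $Y=(Y_1,\dots,Y_L)$. Let $\Pi$ record the memory at all $2L+1$ block boundaries in all passes. It determines $\widehat D$. Let $\Pi_\ell$ be the part of $\Pi$ recorded immediately before and after $X_\ell$, and let $\Pi_0$ be the part recorded at the starts of the passes. They have at most $2pS$ and $pS$ bits, respectively.

An input produces a given attainable value of $\Pi$ exactly when each block causes the $p$ memory transitions that this value prescribes for it. These inputs therefore form a product set, whose factor $\mathcal X_\ell$ for the block $X_\ell$ depends only on $\Pi_\ell$. So, given $\Pi$ and $Y$, the blocks $X_\ell$ are independent and uniform on the sets $\mathcal X_\ell$. By averaging, $X_\ell$ is also uniform on $\mathcal X_\ell$ given $\Pi_\ell$ alone.

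We need two information bounds. First, $I(X_\ell;\Pi_\ell)\le2pS$ for each $\ell$. Second, let $Z_\ell$ be the part of the input preceding $Y_\ell$. Then $\Pi_\ell$ is a function of $\Pi_0$ and $Z_\ell$, and $Y_\ell$ is independent of $Z_\ell$. By the chain rule,
\begin{equation}\label{eq:wrap}
\sum_\ell I(Y_\ell;\Pi_\ell)\le\sum_\ell I(Y_\ell;\Pi_0\mid Z_\ell)\le H(\Pi_0)\le pS .
\end{equation}

Let $x_{\ell i}$ be the $i$th row of $X_\ell$ and $y_{\ell j}$ the $j$th column of $Y_\ell$. Let $\delta_{\ell i}$ and $\delta'_{\ell j}$ be their deficiencies conditioned on the value of $\Pi_\ell$. Subadditivity of entropy gives
\[
h\sum_i\E\,\delta_{\ell i}\le I(X_\ell;\Pi_\ell),
\qquad
h\sum_j\E\,\delta'_{\ell j}\le I(Y_\ell;\Pi_\ell).
\]
Hence, for uniform $\ell,i,j$, we have $\E\,\delta_{\ell i}\le2pS/(hr)\le1/256$ and $\E\,\delta'_{\ell j}\le pS/(ms)\le1/256$. By concavity,
\begin{equation}\label{eq:eta}
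\E\Big[\sqrt{\delta_{\ell i}}+\sqrt{\delta'_{\ell j}}\Big]\le1/8 .
\end{equation}

Let $U_{\ell i}$ and $\Sigma_{\ell i}$ be the support and the covariance matrix of $x_{\ell i}$ given $\Pi_\ell$. By the product structure, given $\Pi$ and $Y$, the largest and smallest possible values of $D_{ij}=\sum_\ell\langle x_{\ell i},y_{\ell j}\rangle$ differ by
\[
\Delta_{ij}=\sum_\ell\ \max_{u,u'\in U_{\ell i}}\langle u-u',y_{\ell j}\rangle,
\qquad\text{and}\qquad
\Var(D_{ij}\mid\Pi,Y)=\sum_\ell y_{\ell j}^T\Sigma_{\ell i}\,y_{\ell j}.
\]
The $\ell$th term of either sum depends only on $\Pi_\ell$ and $y_{\ell j}$. We bound its expectation by conditioning on $\Pi_\ell$ and applying Lemma~\ref{lem:panel}. With \eqref{eq:eta} this gives, for uniform $(i,j)$,
\[
\E\,\Delta_{ij}\ge3m/2,\qquad\E\Var(D_{ij}\mid\Pi,Y)\ge m/2 .
\]
Both claims follow because $\widehat D$ is a function of $\Pi$.
\end{proof}

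\begin{lemma}\label{lem:signs}
Suppose an algorithm with $p$ passes and $S$ bits estimates each entry of $D$, either deterministically with error less than $m/2$, or with error at most $\sqrt m/4$ with probability at least $2/3$. Then $pS=\Omega(\min\{hr,ms\})$.
\end{lemma}
\begin{proof}
The deterministic case is the first part of Lemma~\ref{lem:stream}. In the randomized case, take the median of a constant number of independent copies, so that each entry fails with probability at most $1/256$.

For a uniform input let $V=D_{ij}/\sqrt m$ and $\widehat V=\widehat D_{ij}/\sqrt m$. Since $D_{ij}$ is a sum of $m$ independent uniform signs, $\E V^4\le3$. Write $[v]$ for the point of $[-2,2]$ nearest to $v$. Then $|v-[v]|\le v^2/8$, and $\E([\widehat V]-[V])^2\le1/16+16/256=1/8$. By the triangle inequality in $L^2$,
\[
\E\big([\widehat V]-V\big)^2\le\big(\sqrt{1/8}+\sqrt3/8\big)^2<1/2 .
\]
Fix the random bits so that this holds on average over the input and $(i,j)$. The resulting deterministic algorithm, with output $\sqrt m\,[\widehat V]$, uses $O(S)$ bits and has mean square error less than $m/2$. The second part of Lemma~\ref{lem:stream} gives the bound.
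\end{proof}

\subsection{Skewed distributions.}

One spare inner index is enough to make a hard instance skewed.

\begin{lemma}\label{lem:pad}
Let $1\le d\le n^2$ and $1\le m\le n$. Consider $0/1$ matrices in which both lines of a fixed inner index $t_0$ are zero, and whose product $C'$ has at most $d$ nonzero entries, each at most $m$. After two entries are replaced by fixed values, an algorithm for $\Approx(b,z)$ estimates the entries of $C'$ within $3m(d/b)^z$.
\end{lemma}
\begin{proof}
Set $A_{1t_0}=W=\lceil md^z\rceil$ and $B_{t_01}=1$. The new product $C$ is $C'$ with the known value $W$ added at $(1,1)$. For $1\le k\le d$,
\[
\|C\|_{E^k1}\le md\le Wd^{1-z}\le k^{1-z}\|C\|_{E1},
\]
and $\|C\|_{E^k1}=0$ for $k>d$. So $C$ is $z$-skewed. Finally, $\|C\|_{E1}\le md+W\le3md^z$.
\end{proof}

For the simpler terms of the lower bound we use two standard facts about public-coin protocols with success probability $2/3$. A single message from which the receiver can recover any requested one of $N$ bits has length $\Omega(N)$~\cite{knr}. Deciding whether two subsets of an $N$-element set are disjoint takes $\Omega(N)$ bits of communication~\cite{ks}.

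\begin{lemma}\label{lem:simple}
Suppose a randomized algorithm solves $\Approx(b,z)$ or $\Exact(b)$ in a $g$-panel order with $p$ passes and $S$ bits. Then $pS=\Omega(g)$ and $S=\Omega(b)$. If $p=1$, then also $S=\Omega(g\min\{b,n\})$.
\end{lemma}
\begin{proof}
Write two subsets of the first $g$ inner indices into the first row of $A$ and the first column of $B$. The product has at most one nonzero entry, so it is $z$-skewed. Since $b\ge2$, a correct estimate of $C_{11}$ is zero exactly when the sets are disjoint. Two parties can simulate the algorithm with fewer than $2p$ messages of $S$ bits. Thus $pS=\Omega(g)$, and in particular $S\ge1$. This proves the lemma for $b<7$.

Now let $d=\lfloor b/7\rfloor\ge1$. By Lemma~\ref{lem:pad}, the algorithm recovers each entry of a $0/1$ product with at most $d$ ones with probability at least $2/3$, provided one inner index is spare. For $\Exact(b)$ this holds without padding.

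Write $d$ arbitrary bits into the first $n-1$ columns of $A$, and let $B$ be the identity on these indices. Each bit can be recovered from the final memory, so $S=\Omega(b)$.

For $p=1$, write an arbitrary $\min\{d,n\}\times(g-1)$ array of bits into the first panel of $A$. Any one of its columns can be copied to the product by placing a single $1$ in $B$. So the memory after this panel of $A$ has $\Omega((g-1)\min\{d,n\})$ bits. The case $g=1$ is covered by $S=\Omega(b)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $z\ge1$ be fixed, $1\le g\le n$, $2\le b\le n^2$ and $p\ge1$. An algorithm making $p$ forward passes over a $g$-panel order needs
\begin{enumerate}
\item $\Omega(b+\Psi_0/p)$ bits to solve $\Approx(b,z)$ deterministically;
\item $\Omega\big(b+(g+\Psi_{1/(2z)})/p\big)$ bits to solve $\Approx(b,z)$ with randomization;
\item $\Omega(b+\Psi_0/p)$ bits to solve $\Exact(b)$, even with randomization.
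\end{enumerate}
For $p=1$ each of these tasks needs $\Omega(b+g\min\{b,n\})$ bits.
\end{theorem}
\begin{proof}
Let $\gamma=1/(2z)$ in case 2 and $\gamma=0$ otherwise, and write $\Psi=\Psi_\gamma$. By Lemma~\ref{lem:simple} it remains to prove $pS=\Omega(\Psi)$, and we may assume $\Psi\ge200(b+g)$. Then $\Psi\le gb$ gives $g\ge200$, and $\Psi^2\le gbn$ gives $\Psi\le gn/200$. Put
\[
\nu=\min\{\Psi,n\},\quad h=g-1,\quad L=\lfloor\nu/g\rfloor,\quad r=\Big\lfloor\frac{\Psi}{200g}\Big\rfloor,\quad s=\lfloor\Psi/\nu\rfloor .
\]
The last four numbers are positive integers, and $m=Lh$ lies between $\nu/4$ and $\nu$. Moreover $r,s\le n/2$, and both $hr$ and $ms$ are $\Omega(\Psi)$. By \eqref{eq:psi},
\begin{equation}\label{eq:rs}
4rs\le\frac{\Psi^2}{50g\nu}=\frac{b}{50\nu^\gamma}\le\frac{b}{50m^\gamma}.
\end{equation}

We embed $X_\ell$ and $Y_\ell$ in the first $h$ inner indices of the $\ell$th panel. Each sign $x$ of $X_\ell$ becomes the column $(\frac{1+x}2,\frac{1-x}2)^T$ in $A$, and each sign $y$ of $Y_\ell$ becomes the row $(\frac{1+y}2,\frac{1-y}2)$ in $B$. All panels use the same $2r$ rows of $A$ and the same $2s$ columns of $B$, and all other entries are zero. The blocks arrive in the order $X_1,Y_1,\dots,X_L,Y_L$, and the inner index $g$ is spare.

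The product $C'$ has at most $4rs$ nonzero entries, each at most $m$. The trace of its $2\times2$ block at $(i,j)$ counts agreements of signs, so it equals $(m+D_{ij})/2$. In cases 1 and 2, Lemma~\ref{lem:pad} and \eqref{eq:rs} therefore give an estimate of $D_{ij}$ with error at most
\[
4\cdot3m\,(4rs/b)^z\le\tfrac{12}{50}\,m^{1-\gamma z}.
\]
This is less than $m/2$ in case 1 and less than $\sqrt m/4$ in case 2. In case 3 the product $C'$ has at most $b$ nonzero entries, so we obtain $D_{ij}$ exactly without padding. In the randomized cases we first take medians of a constant number of copies, so that the two entries used are both correct with probability at least $2/3$. Lemma~\ref{lem:signs} now gives $pS=\Omega(\min\{hr,ms\})=\Omega(\Psi)$.
\end{proof}

Padding is unnecessary when $z=1$. So the lower bounds for $\Approx(b,1)$ and $\Exact(b)$ hold already for $0/1$ matrices.

\begin{corollary}\label{cor:layout}
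Let each of $A$ and $B$ be stored by rows or by columns, in any combination except $A$ by columns and $B$ by rows, and let the two sequences be interleaved in any fixed way. Then $\Approx(b,z)$ has space complexity $\tilde\Theta(n\min\{b,n\})$ in one pass. For any constant number $p\ge2$ of forward passes, its deterministic and randomized space complexities are
\[
\tilde\Theta\big(n\sqrt b\big)\qquad\text{and}\qquad\tilde\Theta\big(n+b+n^{1-1/(4z)}\sqrt b\big).
\]
The same bounds hold for the square of one nonnegative matrix scanned by rows or by columns.
\end{corollary}
\begin{proof}
These are our bounds at $g=n$. For the last one, note that if the first term in the definition of $\Psi_\gamma$ is the smaller, then both terms are at most $n$. The upper bounds hold in every order. For a square, treat each arriving entry as an entry of both factors.

For the lower bounds, cut each of the two sequences in half. The first half of one of them entirely precedes the second half of the other. In each of the three layouts, at least one of these two halves consists of rows of $A$ or of columns of $B$, and so involves all inner indices. The two halves therefore contain square submatrices of order $n'=\lfloor n/2\rfloor$ with the same inner indices. Setting all other entries to zero leaves an $n'$-panel order for their product or for its transpose.

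For a square, use blocks of order $n'=\lfloor n/3\rfloor$ in
\[
M=\begin{pmatrix}0&A&0\\0&0&B\\0&0&0\end{pmatrix}.
\]
Both scans read $A$ before $B$, and the only nonzero block of $M^2$ is $AB$. In each case apply Theorem~\ref{thm:lower} with $\min\{b,(n')^2\}$ in place of $b$.
\end{proof}

\subsection{Comparison to previous work.}

Campagna, Kutzkov and Pagh~\cite{ckp} prove a one-pass lower bound for finding the heaviest entry exactly in the aligned order. The bounds in~\cite{cw} concern errors measured by the norms of the factors. For $g=n$, the third part of Theorem~\ref{thm:lower} is essentially the bound of~\cite{vwwz}. We know of no earlier bounds that depend on the width, or that determine the multi-pass space needed for error $\|C\|_{E1}/b$ on unaligned inputs.

Inequality~\eqref{eq:wrap} adapts the asymmetric information argument developed for recognizing well-parenthesized expressions in a stream~\cite{cckm,jn,mmn}. For $L=r=s=1$, the randomized part of Lemma~\ref{lem:signs} is a form of the Gap Hamming lower bound of Chakrabarti and Regev~\cite{cr}; see also Sherstov~\cite{sherstov}. We work with conditional variances because they add over the panels.

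As for parenthesized expressions, the direction of the passes matters. Call an entry \emph{top} if its rank is at most $\lceil\sqrt{3b}\rceil$, and use a first pass to record the cutoff of every line. A second pass, holding the top entries of the open lines, forms all pairs whose earlier member is top. A third pass, run backwards, forms the remaining pairs whose later member is top. Every missed pair of index $t$ has weight at most $\lambda_t(3b)$, so the guarantee of Theorem~\ref{thm:det} holds with $O(n+b+g\sqrt b)$ words. For $b=n$ and $g=\lceil\sqrt n\rceil$ this is $O(n)$, whereas $p$ forward passes over a $g$-panel order need $\Omega(n^{5/4}/p)$ bits for the same guarantee.

\begin{thebibliography}{99}

\bibitem{abfk}
A. Abboud, K. Bringmann, N. Fischer, M. K\"unnemann.
\newblock The time complexity of fully sparse matrix multiplication.
\newblock {\em SODA 2024}.

\bibitem{berinde}
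R. Berinde, P. Indyk, G. Cormode, M. J. Strauss.
\newblock Space-optimal heavy hitters with strong error bounds.
\newblock {\em ACM Trans. Database Syst.} 35(4), 2010.

\bibitem{bfn}
K. Bringmann, N. Fischer, V. Nakos.
\newblock Robustifying sparse matrix multiplication.
\newblock arXiv:2607.01427, 2026.

\bibitem{ckp}
A. Campagna, K. Kutzkov, R. Pagh.
\newblock On parallelizing matrix multiplication by the column-row method.
\newblock arXiv:1210.0461, 2012.

\bibitem{cckm}
A. Chakrabarti, G. Cormode, R. Kondapally, A. McGregor.
\newblock Information cost tradeoffs for augmented index and streaming language recognition.
\newblock {\em FOCS 2010}.

\bibitem{cr}
A. Chakrabarti, O. Regev.
\newblock An optimal lower bound on the communication complexity of Gap-Hamming-Distance.
\newblock {\em STOC 2011}.

\bibitem{cw}
K. L. Clarkson, D. P. Woodruff.
\newblock Numerical linear algebra in the streaming model.
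\newblock {\em STOC 2009}.

\bibitem{cl}
E. Cohen, D. D. Lewis.
\newblock Approximating matrix multiplication for pattern recognition tasks.
\newblock {\em J. Algorithms} 30(2), 1999.

\bibitem{mcl}
S. van Dongen.
\newblock Graph clustering by flow simulation.
\newblock PhD thesis, University of Utrecht, 2000.

\bibitem{dlt}
N. Duffield, C. Lund, M. Thorup.
\newblock Learn more, sample less: control of volume and variance in network measurement.
\newblock {\em IEEE Trans. Inf. Theory} 51(5), 2005.

\bibitem{graia}
O. Graia.
\newblock Optimal deterministic fully sparse matrix multiplication.
\newblock arXiv:2608.18496, 2026.

\bibitem{jn}
R. Jain, A. Nayak.
\newblock The space complexity of recognizing well-parenthesized expressions in the streaming model: the Index function revisited.
\newblock {\em IEEE Trans. Inf. Theory} 60(10), 2014.

\bibitem{ks}
B. Kalyanasundaram, G. Schnitger.
\newblock The probabilistic communication complexity of set intersection.
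\newblock {\em SIAM J. Discrete Math.} 5(4), 1992.

\bibitem{knr}
I. Kremer, N. Nisan, D. Ron.
\newblock On randomized one-round communication complexity.
\newblock {\em Computational Complexity} 8(1), 1999.

\bibitem{kutzkov}
K. Kutzkov.
\newblock Deterministic algorithms for skewed matrix products.
\newblock {\em STACS 2013}. arXiv:1209.4508.

\bibitem{mmn}
F. Magniez, C. Mathieu, A. Nayak.
\newblock Recognizing well-parenthesized expressions in the streaming model.
\newblock {\em STOC 2010}.

\bibitem{marton}
K. Marton.
\newblock A simple proof of the blowing-up lemma.
\newblock {\em IEEE Trans. Inf. Theory} 32(3), 1986.

\bibitem{mg}
J. Misra, D. Gries.
\newblock Finding repeated elements.
\newblock {\em Sci. Comput. Program.} 2(2), 1982.

\bibitem{pagh}
R. Pagh.
\newblock Compressed matrix multiplication.
\newblock {\em ITCS 2012}.

\bibitem{sherstov}
A. A. Sherstov.
\newblock The communication complexity of Gap Hamming Distance.
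\newblock {\em Theory of Computing} 8, 2012.

\bibitem{vwwz}
D. Van Gucht, R. Williams, D. P. Woodruff, Q. Zhang.
\newblock The communication complexity of distributed set-joins with applications to matrix multiplication.
\newblock {\em PODS 2015}.

\bibitem{wz}
D. P. Woodruff, Q. Zhang.
\newblock Distributed statistical estimation of matrix products with applications.
\newblock {\em PODS 2018}.

\end{thebibliography}

\end{document}
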